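# Two Equivalence Theorems for the Hazard Rate and Usual Stochastic Orders of Wishart Eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

A parallel system of heterogeneous exponential components dominates a homogeneous one in the hazard rate order as soon as it does so in the usual stochastic order. We prove two results of this kind for the dependent eigenvalues of an $n\times n$ Wishart matrix.

First, for real or complex data and any number of degrees of freedom, the largest eigenvalue under covariance $\Sigma$ dominates the one under $\sigma^2I$ in either order if and only if $\det\Sigma\ge\sigma^{2n}$. This follows from a theorem on symmetric convex perturbations of Laguerre ensembles with $\beta=0$ or $\beta\ge1$, which also covers separable covariances and exponential tandem queues.

Second, for complex data with at least $n$ degrees of freedom, widening the ratios of consecutive population eigenvalues increases every sample eigenvalue in the star order. For such a pair of models, hazard rate, usual stochastic and dispersive dominance by the more heterogeneous one are all equivalent to one inequality between Schur polynomials. In particular, the logarithm of each of these complex eigenvalues is least dispersed under sphericity. The star ordering can fail for real data.

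## 1. Introduction

Let $X_{1:n}\le\cdots\le X_{n:n}$ be the ordered lifetimes of $n$ components. Then $X_{k:n}$ is the lifetime of a system that stops at the $k$-th failure, and $X_{n:n}$ is that of a parallel system. Comparisons of heterogeneous with homogeneous components show a recurring pattern: the usual stochastic order implies the stronger hazard rate order, and a single mean of the scale parameters decides both. Masoumifard (2019) established this for parallel systems in several scale families. His proof starts from the product formula for the maximum of independent variables.

We show that the pattern persists for the ordered eigenvalues of a Gaussian sample covariance matrix. These repel one another, and no product formula is available.

### 1.1. Wishart model

Let $Z$ be a real ($\beta=1$) or complex ($\beta=2$) random $n\times m$ matrix with density proportional to $\exp\{-\operatorname{tr}(AZZ^*)\}$, where $A$ is positive definite. Then $ZZ^*$ is a Wishart matrix with $m$ degrees of freedom and covariance $\Sigma=(\beta/2)A^{-1}$. We call the eigenvalues $\lambda_1\le\cdots\le\lambda_n$ of $A$ the scale parameters, and write
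$$X=(X_{1:n},\dots,X_{n:n})\sim W_\beta(m,\boldsymbol\lambda)$$
for the ordered eigenvalues of $ZZ^*$.

We may take $A$ diagonal. The diagonal entries of $ZZ^*$ are then independent gamma variables with rates $\lambda_i$, so this is a matrix form of the gamma scale model.

### 1.2. Laguerre model

Put $|x|=\sum_i x_i$ and $\Delta(x)=\prod_{i<j}(x_j-x_i)$. For $\alpha,\lambda>0$ and $\beta\ge0$, the Laguerre density is
$$g(x)\propto\Delta(x)^\beta\prod_{i=1}^n x_i^{\alpha-1}e^{-\lambda x_i},\qquad 0<x_1<\cdots<x_n. \tag{1}$$
For $\beta=0$ it is the density of an ordered gamma sample. For $\beta\in\{1,2\}$, $m\ge n$ and $\alpha=\beta(m-n+1)/2$, it is the density of $W_\beta(m,(\lambda,\dots,\lambda))$; see Forrester (2010).

Monotonicity is always meant in the weak sense. Let $X$ and $Y$ be positive variables with distribution functions $F,G$, survival functions $\bar F,\bar G$ and hazard rates $r_X,r_Y$. We use the following orders (Shaked and Shanthikumar, 2007):

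- $X\ge_{st}Y$ if $\bar F\ge\bar G$;
- $X\ge_{hr}Y$ if $\bar F/\bar G$ is increasing, that is, $r_X\le r_Y$;
- $X\ge_{lr}Y$ if $F'/G'$ is increasing;
- $X\ge_{disp}Y$ if $F^{-1}-G^{-1}$ is increasing;
- $X\ge_*Y$ (star order) if $F^{-1}/G^{-1}$ is increasing.

For increasingly ordered positive vectors, $x$ majorizes $y$ if $|x|=|y|$ and $\sum_{i\le j}x_i\le\sum_{i\le j}y_i$ for all $j$. It is $p$-larger than $y$ if $\prod_{i\le j}x_i\le\prod_{i\le j}y_i$ for all $j$. A symmetric function is Schur-convex if it preserves majorization. Symmetric convex functions are Schur-convex, and symmetric log-concave functions are Schur-concave.

Our first result holds for $\beta\in\{1,2\}$ and all $m,n$. If $X\sim W_\beta(m,\boldsymbol\lambda)$ and $Y\sim W_\beta(m,(\lambda,\dots,\lambda))$, then
$$\lambda\ge\Big(\prod_{i=1}^n\lambda_i\Big)^{1/n}\iff X_{n:n}\ge_{hr}Y_{n:n}\iff X_{n:n}\ge_{st}Y_{n:n}. \tag{2}$$
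The proof uses only that the likelihood ratio of the two spectra is symmetric and convex.

Our second result concerns every eigenvalue of two heterogeneous complex models. Let $m\ge n$, $X\sim W_2(m,\boldsymbol\lambda)$ and $Y\sim W_2(m,\boldsymbol\mu)$, and suppose that the increasingly ordered parameters satisfy
$$\frac{\lambda_1}{\mu_1}\le\frac{\lambda_2}{\mu_2}\le\cdots\le\frac{\lambda_n}{\mu_n}. \tag{3}$$
This is automatic when the $\mu_i$ are equal. Then $X_{k:n}\ge_*Y_{k:n}$ for every $k$, and
$$s_k(\boldsymbol\lambda)\le s_k(\boldsymbol\mu)\iff X_{k:n}\ge_{hr}Y_{k:n}\iff X_{k:n}\ge_{st}Y_{k:n}. \tag{4}$$
Here $s_k$ is the Schur polynomial of the rectangular partition with $k$ parts equal to $m-n+k$:
$$s_k(\boldsymbol\lambda)=\frac{\det\big[1,\lambda_i,\dots,\lambda_i^{n-k-1},\ \lambda_i^{m},\dots,\lambda_i^{m+k-1}\big]_{i=1}^n}{\Delta(\boldsymbol\lambda)}.$$
The first group of columns is absent when $k=n$, so $s_n(\boldsymbol\lambda)=\prod_i\lambda_i^m$.

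Section 2 states the main lemmas, and Sections 3 and 4 treat (2) and (4). The longer proofs are in the Appendix.

## 2. Preliminaries

Let $Y$ have density (1), and let $X$ have density
$$f(x)=L(x)\,g(x). \tag{5}$$
We use two assumptions.

**C-1.** Either $\beta=0$ or $\beta\ge1$.

**C-2.** $L$ is continuous, convex and permutation symmetric on $[0,\infty)^n$.

Conditional laws below are always the versions given by the explicit joint densities. The ratio of the densities of $X_{n:n}$ and $Y_{n:n}$ is
$$R(t)=E[L(Y)\mid Y_{n:n}=t].$$

The first lemma says that raising the share of the largest coordinate makes the whole normalized vector more unequal. It is in the spirit of Cohen and Sackrowitz (1987), who studied Schur-convex functions of independent log-concave variables given their sum.

**Lemma 2.1.** *Let $n\ge2$, $\beta\ge0$ and $\Omega=Y/|Y|$. For every bounded measurable Schur-convex $\phi$, the function $E[\phi(\Omega)\mid\Omega_n=s]$ is increasing in $s\in(1/n,1)$.*

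The function $R$ need not be monotone. The next lemma gives the normalization that makes it so.

**Lemma 2.2.** *Under C-1 and C-2, the functions*
$$M(t)=E\big[\,|Y|\ \big|\ Y_{n:n}=t\big]\qquad\text{and}\qquad\varphi(t)=\frac{R(t)-L(0)}{M(t)}$$
*are increasing in $t>0$.*

The remaining two lemmas concern complex matrices.

**Lemma 2.3.** *Let $\beta=2$, $m\ge n\ge2$ and $A=\operatorname{diag}(\boldsymbol\lambda)$ with $\lambda_1<\cdots<\lambda_n$. Let $v$ be a unit eigenvector of $ZZ^*$ for $X_{k:n}$. If $\delta_1\le\cdots\le\delta_n$, then*
$$E\Big[\sum_i\delta_i|v_i|^2\ \Big|\ X_{k:n}=t\Big]$$
*is decreasing in $t>0$.*

**Lemma 2.4.** *Let $X\sim W_2(m,\boldsymbol\lambda)$ with $m\ge n$, and put $d=m-n+k$. Then:*

*(a) $X_{k:n}$ has a log-concave density, and hence an increasing hazard rate;*

*(b) $P(X_{k:n}\le t)\sim C\,s_k(\boldsymbol\lambda)\,t^{kd}$ as $t\to0$, where $C>0$ depends only on $m,n,k$.*

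## 3. Comparison of $X_{n:n}$ from heterogeneous and homogeneous models

The closest earlier results are as follows.

- For parallel systems of exponential components, Dykstra et al. (1997) obtained the hazard rate order when the common rate is the arithmetic mean of the heterogeneous rates. Khaledi and Kochar (2000) lowered it to the geometric mean. Kochar and Xu (2007) proved the likelihood ratio order at the arithmetic mean.
- Balakrishnan and Zhao (2013) treated gamma components with shape at most one. Masoumifard (2019) treated exponentiated scale families under three conditions on the baseline.
- For sums, the geometric mean threshold is due to Bon and Păltănea (1999) in the exponential case. Yu (2009) treated gamma sums, using the fact that in one dimension a log-convex likelihood ratio reduces both orders to its value at the origin.
- Wishart eigenvalues increase stochastically with each eigenvalue of $\Sigma$ (Anderson and Das Gupta, 1964). That the geometric mean condition in (2) suffices for $\ge_{st}$ can be deduced from the log-concavity theorem of Cordero-Erausquin et al. (2004). That argument does not compare hazard rates.

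The following theorem is a multivariate counterpart of the principle used by Yu (2009).

**Theorem 3.1.** *Let $Y$ and $X$ have densities (1) and (5), and assume C-1 and C-2. The following statements are equivalent:*

*(i) $L(0)\le1$;*

*(ii) $X_{n:n}\ge_{hr}Y_{n:n}$;*

*(iii) $X_{n:n}\ge_{st}Y_{n:n}$.*

*If in addition $L(x)=L(0)+\kappa|x|+o(|x|)$ as $x\to0$, then $X_{n:n}\ge_{lr}Y_{n:n}$ if and only if $\kappa\ge0$.*

### 3.1. Gaussian matrices

We allow correlation among both rows and columns. Let the real or complex $n\times m$ matrix $Z$ have density proportional to $e^{-Q(Z)}$, where
$$Q(Z)=\operatorname{tr}(AZBZ^*)\qquad\text{or}\qquad Q(Z)=\operatorname{tr}(AZZ^*)+\operatorname{tr}(ZBZ^*). \tag{6}$$
Here $A$ and $B$ are positive semidefinite matrices over the same field as $Z$, with eigenvalues $a_i$ and $b_j$. Put $q_{ij}=a_ib_j$ in the first case and $q_{ij}=a_i+b_j$ in the second, and assume that all $q_{ij}>0$. Let $\tilde q$ and $\bar q$ be their geometric and arithmetic means. The homogeneous model has $Q(Z)=\lambda\operatorname{tr}(ZZ^*)$.

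**Lemma 3.1.** *For $m\ge n$, the eigenvalues of $ZZ^*$ under (6) have a density of the form (5) that satisfies C-2. Moreover,*
$$L(0)=(\tilde q/\lambda)^{\beta mn/2},\qquad\kappa=L(0)(\lambda-\bar q).$$

When $m<n$, replacing $Z$ by $Z^*$ preserves both the form (6) and the largest eigenvalue. Theorem 3.1 therefore gives the next result in all dimensions.

**Theorem 3.2.** *Let $\beta\in\{1,2\}$ and $m,n\ge1$. Let $X_{n:n}$ and $Y_{n:n}$ be the largest eigenvalue of $ZZ^*$ under (6) and under the homogeneous model, respectively. The following statements are equivalent:*

*(i) $\lambda\ge\tilde q$;*

*(ii) $X_{n:n}\ge_{hr}Y_{n:n}$;*

*(iii) $X_{n:n}\ge_{st}Y_{n:n}$.*

*Furthermore, $X_{n:n}\ge_{lr}Y_{n:n}$ if and only if $\lambda\ge\bar q$.*

Taking $B=I$ in the first form gives (2). For covariances $\Sigma$ and $\sigma^2I$, the two thresholds read $\det\Sigma\ge\sigma^{2n}$ and $\operatorname{tr}\Sigma^{-1}\le n/\sigma^2$.

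**Remark 3.1.** With $\lambda=\tilde q$ we obtain, for all $t,u>0$,
$$r_{X_{n:n}}(t)\le r_{Y_{n:n}}(t),\qquad P(X_{n:n}>t+u\mid X_{n:n}>t)\ge P(Y_{n:n}>t+u\mid Y_{n:n}>t).$$
No smaller $\lambda$ gives these bounds.

The theorem also has a meaning for testing. Consider Roy's test, which rejects $\Sigma=\sigma^2I$ when $X_{n:n}$ is large. Its power divided by its level increases as the level is lowered if and only if $\det\Sigma\ge\sigma^{2n}$.

**Example 3.1.** For real data with $n=2$ and $m=3$, integrating (1) gives $P(Y_{2:2}>t)=2\lambda te^{-\lambda t}+e^{-2\lambda t}$. Hence, for every $\Sigma$,
$$r_{X_{2:2}}(t)\le\frac{2\lambda(\lambda t-1+e^{-\lambda t})}{2\lambda t+e^{-\lambda t}},\qquad\lambda=\frac1{2\sqrt{\det\Sigma}}.\qquad\square$$

### 3.2. Tandem queues and parallel systems

Suppose that $m$ jobs, all present at time zero, pass in order through $n$ servers in series with unlimited buffers. Service times are independent and exponential. Job $j$ has rate $a_i+b_j$ at server $i$, where $a_i>0$ and $b_j\ge0$.

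The time $T$ at which the last job leaves is a last passage time. It has the law of the largest eigenvalue in the complex additive model (6) (Borodin and Péché, 2008; Dieker and Warren, 2009, Theorem 1.1). Let $T_\lambda$ be the same time when all rates equal $\lambda$. Theorem 3.2 gives the following.

**Corollary 3.1.** *We have*
$$\lambda^{mn}\ge\prod_{i,j}(a_i+b_j)\iff T\ge_{hr}T_\lambda\iff T\ge_{st}T_\lambda.$$

For one job this is the comparison of Bon and Păltănea (1999). The case $\beta=0$ of Theorem 3.1 concerns parallel systems, and allows a random environment.

**Corollary 3.2.** *Let $T_1,\dots,T_n$ be independent with density proportional to $x^{b-1}e^{-x^a}$, where $a,b>0$. Let $(\Lambda_1,\dots,\Lambda_n)$ be a positive random vector, independent of them, with $E\prod_i\Lambda_i^b<\infty$. If $X_i=T_i/\Lambda_i$ and $Y_i=T_i/\lambda$, then*
$$\lambda^{nb}\ge E\prod_i\Lambda_i^b\iff X_{n:n}\ge_{hr}Y_{n:n}\iff X_{n:n}\ge_{st}Y_{n:n}.$$

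**Proof.** Raising all lifetimes to the power $a$ changes neither order. It gives (5) with $\beta=0$, shape $b/a$, rate $\lambda^a$ and
$$L(x)=\frac1{n!}\sum_\pi E\prod_i(\Lambda_i/\lambda)^b\exp\{(\lambda^a-\Lambda_i^a)x_{\pi(i)}\},$$
where $\pi$ runs over all permutations. This function satisfies C-2. $\square$

For constant $\Lambda_i$ this recovers the unexponentiated generalized gamma case of Masoumifard (2019), without the restriction $a\ge b$.

## 4. Comparisons of all eigenvalues in two heterogeneous models

When both models are heterogeneous, the equivalence requires some relation between their parameters.

**Example 4.1.** Let $F$ and $G$ be the distribution functions of $X_{3:3}$ and $Y_{3:3}$ under $W_2(3,(1,2,8))$ and $W_2(3,(1,4,4))$.

By Lemma 2.4(b), $F^{-1}(p)/G^{-1}(p)\to1$ as $p\to0$. The limit is also $1$ as $p\to1$. Indeed, the largest eigenvalue lies between the first diagonal entry and the trace, so both tails are $e^{-t+o(t)}$.

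The geometric means agree, and the arithmetic means are $11/3$ and $3$. By Lemma 3.1, $F<G$ near zero. The quantile ratio therefore attains a maximum $c>1$ at some $p_0\in(0,1)$.

Thus $cY_{3:3}\ge_{st}X_{3:3}$, and the two survival functions meet at $F^{-1}(p_0)$. The hazard rate order would force them to agree up to that point, which contradicts the limit at zero. $\square$

For parallel systems, Zhao and Balakrishnan (2012) and Masoumifard (2019) obtained the equivalence in multiple-outlier models with nested parameters. For independent exponential variables, Bon and Păltănea (2006) showed that an elementary symmetric mean decides whether $X_{k:n}$ stochastically dominates its homogeneous counterpart.

The corresponding star ordering was proved by Kochar and Xu (2011) for multiple-outlier samples and by Yu (2016) in general. The passage from the star order to the other orders, which we follow, appears in Xu and Balakrishnan (2012) and Yu (2016).

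Condition (3) includes both the homogeneous and the nested multiple-outlier comparisons.

**Theorem 4.1.** *Let $m\ge n\ge2$, $X\sim W_2(m,\boldsymbol\lambda)$ and $Y\sim W_2(m,\boldsymbol\mu)$, and assume (3). Then $X_{k:n}\ge_*Y_{k:n}$ for $k=1,\dots,n$.*

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, the following statements are equivalent for each $k$:*

*(i) $s_k(\boldsymbol\lambda)\le s_k(\boldsymbol\mu)$;*

*(ii) $X_{k:n}\ge_{hr}Y_{k:n}$;*

*(iii) $X_{k:n}\ge_{st}Y_{k:n}$;*

*(iv) $X_{k:n}\ge_{disp}Y_{k:n}$.*

For $k=n$, statement (i) says that the increasing sequence $\log(\lambda_i/\mu_i)$ has a nonpositive sum. This holds exactly when all its partial sums are nonpositive, that is, when $\boldsymbol\lambda$ is $p$-larger than $\boldsymbol\mu$. This case also compares two tandem lines with server rates $\boldsymbol\lambda$ and $\boldsymbol\mu$ and $m\ge n$ jobs.

Taking equal $\mu_i$ gives a sharp bound on concentration that holds for every covariance matrix.

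**Corollary 4.1.** *Let $m\ge n\ge2$, $X\sim W_2(m,\boldsymbol\lambda)$ with arbitrary $\boldsymbol\lambda$, and $Y\sim W_2(m,(1,\dots,1))$. For every $k$ and every $c>1$,*
$$\operatorname{Var}(\log X_{k:n})\ge\operatorname{Var}(\log Y_{k:n}),$$
$$\sup_{t>0}P(t\le X_{k:n}\le ct)\le\sup_{t>0}P(t\le Y_{k:n}\le ct).$$

**Proof.** By Theorem 4.1, any two quantiles of $\log X_{k:n}$ are at least as far apart as the corresponding quantiles of $\log Y_{k:n}$. Both inequalities follow. $\square$

Theorem 4.1 does not carry over to real data as it stands.

**Example 4.2.** Take $\beta=1$, $m=n=2$, $\lambda_1<\lambda_2$ and $\boldsymbol\mu=(1,1)$. Put $\zeta=\lambda_1\cos^2\theta+\lambda_2\sin^2\theta$, with $\theta$ uniform on the circle. The density of $X_{1:2}$ is an absolute constant times
$$\lambda_1\lambda_2\,t^{-1/2}e^{-(\lambda_1+\lambda_2)t}\,E\int_0^\infty u(t+u)^{-1/2}e^{-\zeta u}\,du.$$
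The function $h(\theta)=\sqrt\zeta$ satisfies $h+h''=\lambda_1\lambda_2h^{-3}$. Hence $\lambda_1\lambda_2E\zeta^{-3/2}=E\sqrt\zeta$.

It follows that the ratio of the quantiles of $X_{1:2}$ and $Y_{1:2}$ tends to $(E\sqrt\zeta)^{-2}$ as $p\to0$. As $p\to1$ it tends to $(E\zeta)^{-1}$, which is strictly smaller. So $X_{1:2}\ge_*Y_{1:2}$ fails. $\square$

We do not know whether Theorem 4.1 holds for the largest eigenvalue of real data.

## Appendix

We use three standard facts.

**(F1)** Let $O\subset\mathbb R^{N+1}$ be open, convex, and closed under coordinatewise maxima and minima. Let $K$ be smooth and positive on $O$ and zero elsewhere, with $\partial_i\partial_j\log K\ge0$ on $O$ for $i\ne j$. Then the probability densities proportional to $K(\cdot,t)$, where defined, are stochastically increasing in $t$ for the coordinatewise order.

Indeed, integrating the mixed derivatives over the parallelogram with vertices $x\wedge y$, $x$, $y$, $x\vee y$ gives $K(x)K(y)\le K(x\wedge y)K(x\vee y)$. The sections are thus ordered in the multivariate likelihood ratio order, which implies the stochastic order (Karlin and Rinott, 1980). Such positive dependence of white Wishart eigenvalues was observed by Dykstra and Hewett (1978).

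**(F2)** For a Haar distributed unitary matrix $U$, the Harish-Chandra–Itzykson–Zuber formula (see Forrester, 2010) states that
$$E\exp\{\operatorname{tr}(\operatorname{diag}(a)\,U\operatorname{diag}(x)\,U^*)\}=C_n\frac{\det[e^{a_ix_j}]}{\Delta(a)\Delta(x)},\qquad C_n>0.$$
In particular, the determinant is positive when $a$ and $x$ are strictly increasing.

**(F3)** Let a Hermitian matrix have eigenvalues $a_1<\cdots<a_n$, and let $v$ be uniform on the complex unit sphere. The eigenvalues $\zeta$ of its compression to $v^\perp$ have density $(n-1)!\,\Delta(\zeta)/\Delta(a)$ on $\prod_{l<n}(a_l,a_{l+1})$ (Baryshnikov, 2001).

### Proof of Lemma 2.1

We enlarge the family of laws so that it is closed under conditioning on the largest coordinate. Let $b=(b_1,\dots,b_r)$, $r\ge0$, satisfy $b_*=\min_lb_l>1/n$, with $b_*=\infty$ if $r=0$. Let $P_{n,b}$ be the law on $\{0<\omega_1<\cdots<\omega_n,\ |\omega|=1\}$ with density proportional to
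$$\Delta(\omega)^\beta\prod_{i=1}^n\Big\{\omega_i^{\alpha-1}\,\mathbf 1(\omega_i<b_*)\prod_{l=1}^r|b_l-\omega_i|^\beta\Big\}.$$
For $n=1$ this is the point mass at $1$. For $r=0$ it is the law of $\Omega$.

Write $P\preceq P'$ if $\int\phi\,dP\le\int\phi\,dP'$ for all bounded measurable Schur-convex $\phi$. We prove two claims, for all $r$ and all $b\le b'$ (coordinatewise).

- $(\mathrm I_n)$: $P_{n,b}\preceq P_{n,b'}$.
- $(\mathrm{II}_n)$: $P_{n,b}(\cdot\mid\omega_n=s)\preceq P_{n,b'}(\cdot\mid\omega_n=s')$ whenever $1/n<s\le s'<1$, $s<b_*$ and $s'<b'_*$.

The lemma is $(\mathrm{II}_n)$ with $r=0$. The claim $(\mathrm I_1)$ is trivial.

*$(\mathrm I_{n-1})$ implies $(\mathrm{II}_n)$.* Given $\omega_n=s$, write $\omega=((1-s)\eta,s)$. The density shows that $\eta$ has law $P_{n-1,c}$, where
$$c=(b_1,\dots,b_r,s)/(1-s).$$
Define $c'$ from $b'$ and $s'$ in the same way. Then $c\le c'$.

Put $\phi_s(\eta)=\phi((1-s)\eta,s)$, which is Schur-convex in $\eta$. For $\eta$ in the support of $P_{n-1,c}$, the vector $((1-s')\eta,s')$ majorizes $((1-s)\eta,s)$. This is because the last coordinate is the largest in both, and all the others have decreased. Hence
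$$\int\phi_s\,dP_{n-1,c}\le\int\phi_{s'}\,dP_{n-1,c}\le\int\phi_{s'}\,dP_{n-1,c'}.$$

*$(\mathrm{II}_n)$ implies $(\mathrm I_n)$.* The density of $P_{n,b}$ with respect to $P_{n,b'}$ is proportional to
$$\rho(\omega)=\prod_i\Big\{\mathbf 1(\omega_i<b_*)\prod_l\Big(\frac{b_l-\omega_i}{b'_l-\omega_i}\Big)^\beta\Big\}.$$
For $u<b_l$, the second derivative of $\log\frac{b_l-u}{b'_l-u}$ is $(b'_l-u)^{-2}-(b_l-u)^{-2}\le0$. So $\rho$ is bounded, symmetric and log-concave, and hence Schur-concave.

Apply $(\mathrm{II}_n)$ with both parameter vectors equal to $b'$. It shows that the $P_{n,b'}$-expectation of $\rho$ given $\omega_n=s$ decreases in $s$. Up to a constant, this expectation is the ratio of the densities of $\omega_n$ under $P_{n,b}$ and $P_{n,b'}$. The two largest coordinates can therefore be coupled so that $s\le s'$. Integrating $(\mathrm{II}_n)$ over this coupling gives $(\mathrm I_n)$. $\square$

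The next lemma controls the sum of the coordinates.

**Lemma A.1.** *Assume C-1 and $n\ge2$. Let $Y^*$ have density proportional to $|x|g(x)$, and let $S_t$ have the law of $|Y^*|$ given $Y^*_{n:n}=t$. Then $S_t$ is stochastically increasing in $t$, and $S_t/t$ is stochastically decreasing in $t$.*

**Proof.** Write $Y^*=t(z,1)$. The conditional density of $z$ is proportional to $e^{-\lambda t|z|}$ times a function that does not involve $t$. So $S_t/t=1+|z|$ decreases in $t$ in the likelihood ratio order. This proves the second assertion.

For $\beta\ge1$ the first assertion follows from (F1), because
$$\partial_i\partial_j\log\{|x|g(x)\}=\frac{\beta}{(x_i-x_j)^2}-\frac1{|x|^2}\ge0,\qquad i\ne j.$$

Now let $\beta=0$. Let $w_\tau$ be the density proportional to $x^{\alpha-1}e^{-\lambda x}$ on $(0,\tau)$. Let $V_{c,\tau}$ have density proportional to $(c+x)w_\tau(x)$. With $c=t/(n-1)$, the other coordinates of $Y^*$, taken in random order, have conditional density proportional to
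$$\sum_{j<n}(c+x_j)\prod_{i<n}w_t(x_i).$$
Thus $S_t$ is distributed as $t+V_{c,t}$ plus $n-2$ independent variables with density $w_t$. Both $w_\tau$ and $V_{c,\tau}$ increase stochastically with $\tau$. It therefore suffices to show that, for fixed $\tau$, the variable $(n-1)c+V_{c,\tau}$ increases stochastically in $c\ge\tau/(n-1)$.

Write $w=w_\tau$, let $\bar x$ be its mean, and put $T(x)=\int_x^\tau(u-\bar x)w(u)\,du$. We claim that
$$T(x)\le\tau xw(x),\qquad0<x<\tau. \tag{7}$$
The difference $\tau xw(x)-T(x)$ vanishes at $0$ and is positive at $\tau$. Its derivative is
$$w(x)\{\tau(\alpha-\lambda x)+x-\bar x\}.$$
The expression in braces is affine. It is positive at $0$, since $\bar x\le\tau\alpha/(\alpha+1)$. So the difference first increases and then possibly decreases, which proves (7).

Now $P(V_{c,\tau}>x)=\int_x^\tau w+T(x)/(c+\bar x)$. By (7), each quantile $q$ of $V_{c,\tau}$ satisfies
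$$\frac{\partial q}{\partial c}=-\frac{T(q)}{(c+\bar x)(c+q)w(q)}\ge-\frac\tau c\ge-(n-1).$$
This is the required monotonicity. $\square$

### Proof of Lemma 2.2

For $n=1$ the lemma is the monotonicity of the difference quotients of a convex function. Let $n\ge2$. Since $1/M(t)=E(1/S_t)$, Lemma A.1 shows that $M$ is increasing.

Put
$$\Phi(S,\omega)=\frac{L(S\omega)-L(0)}S,\qquad\bar\Phi(S,s)=E[\Phi(S,\Omega)\mid\Omega_n=s].$$
By C-2, $\Phi$ is increasing in $S$ and Schur-convex in $\omega$. By Lemma 2.1, $\bar\Phi$ is increasing in both arguments.

The density $|x|g(x)$ factorizes in the coordinates $(|x|,x/|x|)$. Hence $|Y^*|$ is independent of $Y^*/|Y^*|$, and the latter has the law of $\Omega$. Consequently,
$$\varphi(t)=E\big[\Phi(|Y^*|,Y^*/|Y^*|)\ \big|\ Y^*_{n:n}=t\big]=E\,\bar\Phi(S_t,t/S_t).$$
Let $q_t$ be the quantile function of $S_t$. Then
$$\varphi(t)=\int_0^1\bar\Phi\big(q_t(p),\,t/q_t(p)\big)\,dp.$$
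By Lemma A.1, both $q_t(p)$ and $t/q_t(p)$ increase with $t$. So does $\varphi(t)$. $\square$

### Proof of Theorem 3.1

Let $F$ and $G$ be the distribution functions of $X_{n:n}$ and $Y_{n:n}$, and put
$$\bar R(t)=\bar F(t)/\bar G(t)=E[R(Y_{n:n})\mid Y_{n:n}>t].$$
The ratio of the two hazard rates is $R/\bar R$.

(i) ⇒ (ii). Fix $t$. If $R(t)>1\ge L(0)$, then $\varphi(t)>0$. By Lemma 2.2, $R=L(0)+M\varphi$ is then increasing on $[t,\infty)$, so $\bar R(t)\ge R(t)$.

If $R(t)\le1$, the preceding observation shows that $R\le1$ on all of $(0,t]$. Then $F(t)\le G(t)$, and so $\bar R(t)\ge1\ge R(t)$. In both cases $R(t)/\bar R(t)\le1$.

(ii) ⇒ (iii) holds for any pair of distributions.

(iii) ⇒ (i). By the continuity of $L$, we have $F(t)/G(t)\to L(0)$ as $t\to0$. Since $F\le G$, this limit is at most $1$.

For the last assertion, suppose that $\kappa\ge0$. Convexity gives $L\ge L(0)$, so $\varphi\ge0$ and $R$ is increasing. If $\kappa<0$, then $R(t)<L(0)=R(0+)$ for all small $t$, so $R$ is not increasing. $\square$

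### Proof of Lemma 3.1

In eigenbases of $A$ and $B$ we have $Q(Z)=\sum q_{ij}|Z_{ij}|^2$. The likelihood ratio of (6) to the homogeneous model is therefore
$$(\tilde q/\lambda)^{\beta mn/2}\exp\{\lambda\operatorname{tr}(ZZ^*)-Q(Z)\}.$$
Under the homogeneous model, given the eigenvalues $x$, the matrix $Z$ is distributed as $UD^{1/2}V^*$. Here $D=\operatorname{diag}(x)$, $U$ is Haar orthogonal or unitary, and $V$ is an independent uniform $m\times n$ matrix with orthonormal columns. Hence
$$L(x)=(\tilde q/\lambda)^{\beta mn/2}\,E\exp\{\lambda|x|-Q(UD^{1/2}V^*)\},$$
which is symmetric in $x$.

Put $C=V^*BV$. In the additive case, $Q=\sum_j\xi_jx_j$ with $\xi_j=(U^*AU)_{jj}+C_{jj}$.

In the product case, $Q=\operatorname{tr}(U^*AU\,D^{1/2}CD^{1/2})$. The self-adjoint matrices $D^{1/2}CD^{1/2}$ and $C^{1/2}DC^{1/2}$ have the same spectrum, so one may replace the other in the average over $U$. After this replacement, $Q=\sum_j\xi_jx_j$ with $\xi_j=(C^{1/2}U^*AUC^{1/2})_{jj}$.

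In both cases the $\xi_j$ are bounded, $E\xi_j=\bar q$, and
$$L(x)=L(0)\,E\exp\Big\{\sum_j(\lambda-\xi_j)x_j\Big\}.$$
This function is smooth and convex, with the stated derivative at the origin. $\square$

### Proof of Lemma 2.3

Write $ZZ^*=UDU^*$ with $D=\operatorname{diag}(x)$. With respect to Lebesgue measure on ordered vectors times Haar measure, the joint density of $(x,U)$ is
$$C_{m,n}\prod_i\lambda_i^m\ \Delta(x)^2\prod_jx_j^{m-n}\,e^{-\operatorname{tr}(AUDU^*)}. \tag{8}$$
The vector $v$ is the $k$-th column of $U$. Let $\zeta_1<\cdots<\zeta_{n-1}$ be the eigenvalues of the compression of $A$ to $v^\perp$.

*Step 1: $\sum_i\delta_i|v_i|^2$ is a decreasing function of $\zeta$.* By Cramer's rule,
$$v^*(A-z)^{-1}v=\frac{\prod_l(\zeta_l-z)}{\prod_j(\lambda_j-z)}.$$
Taking residues gives
$$|v_i|^2=\frac{\prod_l(\zeta_l-\lambda_i)}{\prod_{j\ne i}(\lambda_j-\lambda_i)}.$$
These numbers sum to one, and $\lambda_l<\zeta_l<\lambda_{l+1}$. Therefore
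$$\frac{\partial}{\partial\zeta_l}\sum_i\delta_i|v_i|^2=\sum_i\frac{(\delta_i-\delta_l)|v_i|^2}{\zeta_l-\lambda_i}\le0.$$

*Step 2: the conditional law of $\zeta$.* Fix $x_k=t$, and list the numbers $t-x_j$, $j\ne k$, as $c_1<\cdots<c_{n-1}$. The first $n-k$ of them are negative, and the rest lie in $(0,t)$. We have
$$\Delta(x)^2=\Delta(c)^2\prod_jc_j^2,\qquad-\operatorname{tr}(AUDU^*)=-t\operatorname{tr}A+\operatorname{tr}\{AU(t-D)U^*\}.$$
The matrix $U(t-D)U^*$ annihilates $v$ and has eigenvalues $c$ on $v^\perp$.

Average over the other columns of $U$ by (F2) in dimension $n-1$, and then apply (F3) to $v$. The factors $\Delta(\zeta)$ cancel. Given $t$, the density of $(\zeta,c)$ is thus proportional to
$$K(\zeta,c,t)=\det[e^{\zeta_ic_j}]\ \Delta(c)\prod_jc_j^2\,(t-c_j)^{m-n}.$$
The restrictions on $(\zeta,c,t)$ define an open convex set that is closed under coordinatewise maxima and minima.

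*Step 3: $K$ satisfies (F1).* For all factors other than $H(\zeta;c)=\det[e^{\zeta_ic_j}]$, the mixed logarithmic derivatives are clearly nonnegative. For $H$ we use two classical determinant identities; compare Richards (2004). Rows and columns are always put in increasing order, so every determinant below is positive by (F2). An empty determinant equals $1$.

Obtain $\zeta'$ and $c'$ by slightly increasing $\zeta_i$ to $\zeta_i'$ and $c_j$ to $c_j'$. The Desnanot–Jacobi identity gives
$$H(\zeta;c)H(\zeta';c')-H(\zeta;c')H(\zeta';c)=H(\zeta\cup\zeta_i';\,c\cup c_j')\,H(\zeta\setminus\zeta_i;\,c\setminus c_j)>0.$$
Hence $\partial_{\zeta_i}\partial_{c_j}\log H\ge0$.

Next take $j<l$ and slightly increase $c_j$ and $c_l$, so that $c_j<c_j'<c_l<c_l'$. Write $[a,b]$ for $H$ with $c_j,c_l$ replaced by $a,b$. The three-term Plücker relation gives
$$[c_j,c_l]\,[c_j',c_l']-[c_j,c_l']\,[c_j',c_l]=[c_j,c_j']\,[c_l,c_l']>0.$$
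Hence $\partial_{c_j}\partial_{c_l}\log H\ge0$. By symmetry, the same holds for two coordinates of $\zeta$.

By (F1), $\zeta$ is stochastically increasing in $t$. Step 1 completes the proof. $\square$

### Proof of Lemma 2.4

Let $J_n(\boldsymbol\lambda,x)$ be the Haar average of $e^{-\operatorname{tr}(AUDU^*)}$. By (8), $X$ has density
$$C_{m,n}\prod_i\lambda_i^m\ \Delta(x)^2\prod_jx_j^{m-n}\,J_n(\boldsymbol\lambda,x). \tag{9}$$

(a) The upper left $(n-1)\times(n-1)$ block of $UDU^*$ is unitarily invariant, and its eigenvalues $z$ have the law in (F3). The remaining diagonal entry is $|x|-|z|$. Thus
$$\Delta(x)J_n(\boldsymbol\lambda,x)=(n-1)!\int_{x_1<z_1<x_2<\cdots<z_{n-1}<x_n}e^{-\lambda_n(|x|-|z|)}\,\Delta(z)\,J_{n-1}((\lambda_1,\dots,\lambda_{n-1}),z)\,dz.$$
Marginals of log-concave functions are log-concave (Prékopa, 1973). By induction, $\Delta J_n$ is log-concave on ordered vectors. So is $\Delta(x)\prod_jx_j^{m-n}$. Hence (9) is log-concave, and so are its marginals.

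(b) Integrate (9) over $x_k\le t$, substituting $x_j=tz_j$ for $j\le k$, and write $y=(x_{k+1},\dots,x_n)$. Since $J_n\le e^{-\lambda_1|x|}$, dominated convergence shows that $t^{-kd}P(X_{k:n}\le t)$ tends to a constant multiple of
$$\prod_i\lambda_i^m\int J_n\big(\boldsymbol\lambda,(0,\dots,0,y)\big)\,\Delta(y)^2\prod_jy_j^{d+k}\,dy. \tag{10}$$
All constants here depend only on $m,n,k$.

Expression (10) is positive and continuous in $\boldsymbol\lambda$, so it suffices to evaluate it for distinct $\lambda_i$. Letting $k$ arguments tend to zero in (F2) shows that $J_n(\boldsymbol\lambda,(0,\dots,0,y))$ is a constant multiple of
$$\frac{\det[1,\lambda_i,\dots,\lambda_i^{k-1},e^{-\lambda_iy_1},\dots,e^{-\lambda_iy_{n-k}}]}{\Delta(\boldsymbol\lambda)\,\Delta(y)\prod_jy_j^k}.$$
The integrand in (10) is symmetric, so we may integrate over the whole orthant. Expand the remaining factor $\Delta(y)$ and integrate column by column. The result is a constant multiple of
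$$\frac{\prod_i\lambda_i^m}{\Delta(\boldsymbol\lambda)}\det\big[1,\lambda_i,\dots,\lambda_i^{k-1},\ \lambda_i^{-d-1},\dots,\lambda_i^{-m}\big]=\pm s_k(\boldsymbol\lambda).\qquad\square$$

### Proof of Theorem 4.1

First suppose that the $\mu_i$ are distinct. Put $\delta_i=\log(\lambda_i/\mu_i)$ and $A_u=\operatorname{diag}(\mu_ie^{u\delta_i})$ for $0\le u\le1$. By (3), the $\delta_i$ are increasing, and the diagonal of $A_u$ is strictly increasing.

Let $W$ be the complex Wishart matrix with $A=I$. Let $\xi_u$ be the logarithm of the $k$-th smallest eigenvalue of $A_u^{-1/2}WA_u^{-1/2}$. Then $\xi_0$ and $\xi_1$ are distributed as $\log Y_{k:n}$ and $\log X_{k:n}$.

The path $\xi_u$ is Lipschitz with constant $\max_i|\delta_i|$. For each $u$ the spectrum is almost surely simple, and first-order perturbation gives
$$\frac{d\xi_u}{du}=-\sum_i\delta_i|v_i|^2,$$
where $v$ is the corresponding unit eigenvector. By Lemma 2.3, the function $b(u,z)=E[d\xi_u/du\mid\xi_u=z]$ is increasing in $z$.

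Let $F_u(z)=P(\xi_u\le z)$. By (8) and dominated convergence, $b$ is continuous and $F_u(z)$ is continuously differentiable in $(u,z)$, with $\partial_zF_u>0$. For smooth compactly supported $\psi$,
$$\frac d{du}E\psi(\xi_u)=E[\psi'(\xi_u)\,b(u,\xi_u)].$$
It follows that $\partial_uF_u=-b\,\partial_zF_u$. The quantiles $z_u(p)=F_u^{-1}(p)$ therefore satisfy
$$\partial_uz_u(p)=b(u,z_u(p)).$$
Since $b$ is increasing in $z$, the difference $z_u(p')-z_u(p)$ increases with $u$ whenever $p<p'$. Comparing $u=1$ with $u=0$ gives $X_{k:n}\ge_*Y_{k:n}$.

If some $\mu_i$ coincide, multiply both $\lambda_i$ and $\mu_i$ by $(1+\varepsilon)^i$. This preserves (3), and all quantiles converge as $\varepsilon\downarrow0$. $\square$

### Proof of Theorem 4.2

Let $F$ and $G$ be the distribution functions of $X_{k:n}$ and $Y_{k:n}$, and put $\rho=F^{-1}/G^{-1}$. By Theorem 4.1, $\rho$ is increasing. By Lemma 2.4(b),
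$$\rho(0+)=\big(s_k(\boldsymbol\mu)/s_k(\boldsymbol\lambda)\big)^{1/(kd)}.$$
Statement (iii) means that $\rho\ge1$, so it is equivalent to (i).

If $\rho\ge1$, then $F^{-1}-G^{-1}=(\rho-1)G^{-1}$ is increasing. This is (iv).

Assume (iv), and put $\psi=G^{-1}\circ F$. Then $\psi'\le1$ and $\psi(0+)=0$, so $\psi(t)\le t$. Since $\bar F=\bar G\circ\psi$, Lemma 2.4(a) gives
$$r_{X_{k:n}}(t)=r_{Y_{k:n}}(\psi(t))\,\psi'(t)\le r_{Y_{k:n}}(t).$$
This is (ii), which implies (iii). $\square$
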